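\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\cC{\mathcal{C}}
\def\cV{\mathcal{V}}
\def\ii{\mathrm{i}}
\def\eps{\epsilon}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\Large Root-$n$ estimation in the semiparametric Box--Cox model with many covariates: the threshold over arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Box--Cox model is often fitted with a number of coefficients that is a sizeable fraction of the sample size $n$. We ask how large this fraction may be when the error distribution is unknown and the design is an arbitrary matrix of rank $d$. We assume nondegenerate i.i.d.\ errors, moment bounds on the errors, means and responses, and means that are not nearly constant on any fraction $\alpha$ of the observations. If $d/n\le\kappa<(1-\alpha)/2$, we construct an estimator of the power that is root-$n$ consistent and asymptotically normal, uniformly over all designs. It needs no sparsity, no bound on the leverages and no error density. If $d/n\ge1/2$, then for every $\alpha$ and sufficiently generous constants in the assumptions, there is a design on which every estimator has worst-case error at least of order $n^{-1/4}$. For well-dispersed means, the threshold is therefore two observations per coefficient. The main tool is a property of all designs: nearly $n-2d$ of the means can be stably predicted twice, from disjoint sets of other observations. Our tuning constants are not explicit, so the result concerns what is statistically possible.

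\medskip
\noindent\textsc{Keywords}: Box--Cox transformation; incidental parameters; many covariates; minimax rate; semiparametric inference; spectral sparsification
\end{abstract}

\section{Introduction}

The power transformation of Box and Cox (1964) is the standard way to choose the scale on which a linear model is fitted. For positive responses $Y_1,\ldots,Y_n$ and covariates $X_1,\ldots,X_n\in\RR^p$, the model is
\begin{equation}\label{model}
Y_i^{(\lambda)}=\mu_i+\eps_i,\qquad \mu_i=\gamma+X_i^T\beta .
\end{equation}
Here $y^{(\lambda)}=(y^\lambda-1)/\lambda$, with $y^{(0)}=\log y$. The errors are independent and identically distributed (i.i.d.) with mean 0, variance $\sigma^2$ and an unknown distribution $F$. We treat the covariates as fixed. We write $\lambda_0$ for the true power and $d$ for the rank of the design, including the intercept.

Estimators for this semiparametric model have been developed by Newey (1990), Robinson (1991), Foster et~al.\ (2001) and Li et~al.\ (2021), whose paper is our starting point. Their theory keeps $d$ fixed. In applications, however, $d/n$ need not be small. Box and Cox themselves analyzed 48 observations in 12 cells, and a quadratic surface with 10 coefficients fitted to 27 runs.

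When $d/n$ does not vanish, the means cannot in general be estimated consistently, and we face the incidental parameter problem of Neyman and Scott (1948). Since $F$ is unknown, normality cannot guide the choice of $\lambda$. A wrong power must reveal itself through lack of fit or unequal variances, and with many coefficients these effects are mixed with each other and with the skewness of $F$. How many coefficients can the model contain before $\lambda$ ceases to be estimable at the parametric rate?

In this paper, we answer this question for the worst case over designs. We impose the moment conditions of Appendix~A, and we require that the $\mu_i$ are not nearly constant on any set of $\alpha n$ observations. Our results are as follows.
\begin{itemize}
\item If $d/n\le\kappa<(1-\alpha)/2$, then $\lambda$ has a root-$n$ consistent, asymptotically normal estimator for \emph{every} design (Theorem~\ref{thm-upper}). The coefficients may be dense, some leverages may equal one, and $F$ may be discrete.
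\item If $d/n\ge1/2$, there is a one-way layout in which no estimator has a uniform rate better than $n^{-1/4}$ (Theorem~\ref{thm-lower}). This holds for every $\alpha>0$, once the constant $M$ in the conditions is large enough.
\end{itemize}
Letting $\alpha$ be small, we find that the threshold for $d/n$ is $1/2$.

The source of this constant is simple. Put the observations in any order. At most $d$ rows of the design lie outside the span of the earlier rows, and at most $d$ lie outside the span of the later rows. Hence at least $n-2d$ means have two unbiased predictors that are independent of each other and of the observation itself. Three independent views of one mean suffice to separate unequal variances from skewness and lack of fit. The difficulty is that these predictors may have arbitrarily large variances. Proposition~\ref{prop-split} shows that, for every design, they can be made stable at a negligible cost in the count $n-2d$.

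Section~\ref{sec-existing} reviews related methods. Section~\ref{sec-method} constructs the estimator, Section~\ref{sec-asym} states the two theorems, and Section~\ref{sec-disc} discusses their limits. The conditions and the complete proofs are in the Appendices.

\section{Existing Methods}\label{sec-existing}

Foster et~al.\ (2001) and Li et~al.\ (2021) both start from the identity $\Pr(Y_i\le t)=F(t^{(\lambda)}-\mu_i)$ and replace $F$ by the empirical distribution of the residuals. The former minimize a squared distance between the two sides. The latter maximize a sum of binomial log-likelihoods over the thresholds $t=Y_1,\ldots,Y_n$. Linton et~al.\ (2008) treat a smooth nonparametric mean, again through the residuals.

These analyses need residuals that approximate the errors, which fails when $d$ is proportional to $n$. In a layout with two observations per group, for example, the least-squares residuals at the true power are $\pm(\eps_1-\eps_2)/2$. Their distribution is symmetric whatever $F$ may be.

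Two lines of work allow many coefficients by imposing structure. Klaassen et~al.\ (2017) obtain a root-$n$ estimator of the transformation with $p\gg n$, assuming sparse coefficients and normal errors. Panel methods such as that of Abrevaya (1999) allow one intercept per group, and draw their information from covariates that vary within groups. We know of no published root-$n$ result for $\lambda$ that allows an unknown $F$ and a general design of rank proportional to $n$.

Our construction also draws on work for the untransformed linear model. Anscombe (1961) and Bickel (1978) detect unequal variances by relating the size of the residuals to the fitted values. Brown et~al.\ (1975) predict each observation from the earlier ones. Cattaneo et~al.\ (2018) estimate variances with many covariates when the \emph{largest} leverage is below $1/2$; our bound on $d/n$ concerns only the \emph{average} leverage. Kline et~al.\ (2020) estimate an individual variance by the product of the response and its leave-one-out residual. For their standard errors they use two independent predictors of each mean, whose existence is a condition on the design.

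\section{Forward--Backward Estimation}\label{sec-method}

Let $\cL\subset\RR^n$ be the column space of the design and $H$ the orthogonal projection onto it. Put $V(\lambda)=(Y_i^{(\lambda)})_{i\le n}$ and $U=V(\lambda_0)=\mu+\eps$, where $\mu\in\cL$. We assume $|\lambda_0|\le\Lambda$ and search over $\cI=[-\Lambda-1,\Lambda+1]$.

For a vector $x$, $|x|$ is the Euclidean norm and $\|x\|_q=(n^{-1}\sum_i|x_i|^q)^{1/q}$. Products and functions of vectors are taken coordinatewise. For matrices, $\|\cdot\|$ is the operator norm and $\circ$ is the entrywise product.

\subsection{Two predictors of each mean}

\begin{defi}
An \emph{$(N,\zeta)$-split} of $\cL$ consists of an ordering of the observations, a set $\cE\subset\{1,\ldots,n\}$ and two $n\times n$ matrices $A,B$ whose rows outside $\cE$ vanish. In this ordering $A$ is strictly lower triangular and $B$ is strictly upper triangular. With $J$ the diagonal projection onto the coordinates in $\cE$, we require
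\[
\|A\|,\ \|B\|\le N,\qquad \|(J-A)H\|,\ \|(J-B)H\|\le\zeta .
\]
\end{defi}

For $i\in\cE$, the variables $(AU)_i$, $U_i$ and $(BU)_i$ are then independent, and each estimates $\mu_i$. The number $N$ controls the noise of the two predictors and $\zeta$ controls their bias.

\begin{proposition}\label{prop-split}
Let $\delta\in(0,1)$, and let $\zeta_1,\zeta_2,\ldots$ be any positive numbers. There are $N_0$ and $n_0$ with the following property. For $n\ge n_0$, every subspace of $\RR^n$ of dimension $d$ has an $(N,\zeta_N)$-split with $N\in\{1,\ldots,N_0\}$ and
\[
|\cE|\ge n-2d-\delta n .
\]
\end{proposition}

Since the sequence $\zeta_N$ is arbitrary, the bias can be made negligible relative to any function of the noise. From now on we fix a split and write
\[
\ave(x)=|\cE|^{-1}\sum_{i\in\cE}x_i,\qquad \cov(x,y)=\ave(xy)-\ave(x)\ave(y).
\]

\subsection{A criterion that locates the power}

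Let $R(\lambda)=(J-A)V(\lambda)$ be the forward residuals. At $\lambda_0$, the variables $R_i$ and $V_iR_i$ have means close to $0$ and $\sigma^2$. They are also independent of the later observations, which can therefore serve as instruments.

Let $\cC$ be the set of complex $1$-Lipschitz functions on $[-N,N]$ that are bounded by $1$. For $\xi=(\lambda',t,\chi)$ in $\Xi=\cI\times[-1,1]\times\cC$, define
\[
g_i(\xi)=\exp\Big[\ii t\{BV(\lambda')\}_i-\sum_jB_{ij}^2\,\chi(B_{ij})\Big].
\]
When $\lambda'=\lambda_0$ and $t$ is small, one choice of $\chi$ divides out the characteristic function of the noise, as in deconvolution (Stefanski and Carroll, 1990). Then $Eg_i\approx e^{\ii t\mu_i}$. Our criterion is
\[
D(\lambda)=\sup_{\xi\in\Xi}\Big[\big|\ave\{R(\lambda)g(\xi)\}\big|+\big|\cov\{V(\lambda)R(\lambda),g(\xi)\}\big|\Big].
\]
The first term detects lack of fit, and the second detects unequal variances.

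\subsection{A cubic estimating equation}

The bias $\zeta$ is small but does not vanish with $n$. To reach the root-$n$ rate we remove it exactly. Define
\begin{equation}\label{def-PQ}
P=(J-A)(I-H),\quad Q=(J-B)(I-H),\quad \Gamma=J-\omega Q,\quad
\omega=\frac{\sum_jP_{jj}Q_{jj}}{\sum_{i,j}P_{ij}Q_{ij}^2}.
\end{equation}
Then $P\mu=Q\mu=0$ and $\Gamma\mu=J\mu$. For $x\in\RR^n$, let
\begin{equation}\label{def-TS}
T(x)=\sum_i(Px)_i(Qx)_i(\Gamma x)_i,\qquad
S(x)=\frac{\sum_i(Px)_i(Qx)_i}{\sum_{i,j}P_{ij}Q_{ij}},\qquad
\ell(x)=\frac12\sum_j\frac{\partial^2T(x)}{\partial x_j^2}.
\end{equation}
The statistic $S(U)$ is unbiased for $\sigma^2$. The choice of $\omega$ removes the skewness of $F$ from $ET(U)$, which then equals $\sigma^2\ell(\mu)$. This leads to the estimating function
\[
\Psi(\lambda)=n^{-1}\big[T\{V(\lambda)\}-S\{V(\lambda)\}\,\ell\{V(\lambda)\}\big].
\]

Suppose that $d\le\kappa n$ and $2\kappa+\alpha<1$. Given tuning sequences $\zeta_N$, $r_N$ and $b_N$, the estimator is obtained in three steps.
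\begin{enumerate}
\item[]\textbf{Step 1.} Using the design alone, take a split from Proposition~\ref{prop-split} with $\delta=1-2\kappa-\alpha$. Then $|\cE|\ge\alpha n$.
\item[]\textbf{Step 2.} Let $\widetilde\lambda$ be the smallest minimizer of $D$ on $\cI$.
\item[]\textbf{Step 3.} Call $\lambda\in\cI$ \emph{admissible} if $\|PV(\lambda)\|_8+\|QV(\lambda)\|_8\le b_N$. Let $\widehat\lambda$ be the smallest admissible root of $\Psi$ with $|\lambda-\widetilde\lambda|\le r_N$. If there is none, set $\widehat\lambda=\widetilde\lambda$.
\end{enumerate}

\begin{remark}
In a layout with three observations per group, let $\cE$ contain the second member of each group, and let $A$ and $B$ pick out the first and the third. This is a $(1,0)$-split. The function $n\Psi$ is the sum over groups of
\[
(V_2-V_1)(V_2-V_3)V_3-S\,(V_1-V_2+V_3),
\]
where $S$ is the average of $(V_2-V_1)(V_2-V_3)$. Proposition~\ref{prop-split} lets us treat any design with $d/n$ bounded away from $1/2$ from below as if a fixed fraction of its observations had two noisy replicates.
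\end{remark}

\section{Asymptotic Distribution and the Threshold}\label{sec-asym}

We need the population version of $\Psi$,
\[
\psi(\lambda)=n^{-1}\big[ET\{V(\lambda)\}-ES\{V(\lambda)\}\,E\ell\{V(\lambda)\}\big].
\]
With $\bar\mu=\ell(\mu)/\sum_{i,j}P_{ij}Q_{ij}$, we also define
\begin{equation}\label{def-f}
f(\eps)=\sum_i(\mu_i-\bar\mu)(P\eps)_i(Q\eps)_i+T(\eps)-\sigma^2\ell(\eps),\qquad
\tau_n^2=\frac{\var f(\eps)}{n\,\psi'(\lambda_0)^2}.
\end{equation}

\begin{theorem}\label{thm-upper}
Fix $\Lambda,M>0$ and $\alpha,\kappa\in(0,1)$ with $2\kappa+\alpha<1$. There are tuning sequences and a constant $C_0$, depending only on these four numbers, such that the following holds. For any sequence of designs with $d\le\kappa n$, and any sequence of $(\lambda_0,\mu,F)$ satisfying Conditions 1--3 in Appendix~A,
\[
\sqrt n(\widehat\lambda-\lambda_0)=O_p(1).
\]
Moreover, $\tau_n\le C_0$ for large $n$, and $\sqrt n(\widehat\lambda-\lambda_0)\rightsquigarrow N(0,\tau^2)$ along every subsequence on which $\tau_n\to\tau\ge0$.
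\end{theorem}

Because the sequences are arbitrary, the conclusions are uniform over the designs and the models. The next theorem shows that the range of $d/n$ cannot be extended to $1/2$.

\begin{theorem}\label{thm-lower}
Fix $\Lambda>0$ and $\alpha\in(0,1)$. There are $M,c>0$ such that the following holds for all large $n$ and all $d$ with $n/2\le d\le n$. In the one-way layout with $n-d$ groups of size two and $2d-n$ groups of size one, which has rank $d$, every estimator $\bar\lambda$ satisfies
\[
\sup\Pr\big(|\bar\lambda-\lambda_0|\ge c\,n^{-1/4}\big)\ge1/3 .
\]
The supremum is over all $(\lambda_0,\mu,F)$ satisfying Conditions 1--3.
\end{theorem}

Say that a ratio $\kappa$ is attainable if, for some $\alpha>0$ and all $\Lambda$ and $M$, there are estimators that are uniformly root-$n$ consistent under Conditions 1--3 over all designs with $d\le\kappa n$. Together, the theorems show that $\kappa$ is attainable if and only if $\kappa<1/2$. The rate $n^{-1/2}$ itself cannot be improved; see the end of Appendix~D.

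The obstruction in Theorem~\ref{thm-lower} occurs at a very ordinary model, namely duplicate log-normal measurements with normal group effects. There, a change in $\lambda$ is matched to first order by a shift and a change in the skewness of the effects and the errors. The resulting order $n^{-1/4}$ is familiar from parametric models with singular information (Rotnitzky et~al., 2000).

Bickel and Doksum (1981) showed that estimating $\lambda$ can greatly inflate the error of the regression estimates. With many coefficients, the inflation of the total error of the fitted means is asymptotically negligible.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm-upper}, let $\widehat\mu=HV(\widehat\lambda)$. Then $|\widehat\mu-HU|=O_p(1)$. If also $d\to\infty$, then $|\widehat\mu-\mu|^2/(\sigma^2d)\to1$ in probability, as for least squares with a known power.
\end{corollary}

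\section{Discussion}\label{sec-disc}

We have determined how many coefficients the semiparametric Box--Cox model can carry, under moment conditions and for well-dispersed means. With more than two observations per coefficient, by a fixed margin, the power is root-$n$ estimable for every design. With two, it may not be. Proposition~\ref{prop-split} does not involve the transformation, and it may be useful in other problems that need independent predictors of the same mean.

The results have several limits. The tuning sequences come from a compactness argument, and the bound $N_0$ is obtained by iterating them. It may be enormous, so we do not propose the general estimator for routine use and report no numerical study. We do not estimate $\tau_n$, and we make no claim of efficiency. Theorem~\ref{thm-lower} is a lower bound for particular designs; it neither gives their exact rate nor rules out root-$n$ estimation for other designs of the same rank. Finally, for a fixed $\alpha$, the range $(1-\alpha)/2\le d/n<1/2$ is not covered by either theorem.

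\section*{Appendix A: Regularity Conditions}

The constants $\Lambda$, $M$ and $\alpha$ are fixed. Everything else may depend on $n$.

\begin{itemize}
\item[]\underline{Condition 1}: $E\eps_1=0$, $\sigma^2\ge1/M$, $E\exp(|\eps_1|/M)\le2$ and $n^{-1}\sum_i\exp(|\mu_i|/M)\le2$.

\item[]\underline{Condition 2}: Model \eqref{model} holds with $|\lambda_0|\le\Lambda$ and $0<Y_i<\infty$. The variables $Z_i=\max(Y_i,1/Y_i)^{\Lambda+2}$ satisfy $n^{-1}\sum_iEZ_i^{16}\le M$.

\item[]\underline{Condition 3}: For every set $I$ of at least $\alpha n$ indices, $\min_{u\in\RR}\sum_{i\in I}(\mu_i-u)^2\ge n/M$.
\end{itemize}

The upper moment bounds hold for large $M$ when the responses lie in a compact subset of $(0,\infty)$, as assumed by Li et~al.\ (2021). They also allow log-normal responses. Some dispersion condition is needed, since every power fits when all the means are equal.

\section*{Appendix B: Proof of Theorem \ref{thm-upper}}

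Fix $N$, and consider any sequence of models whose designs have an $(N,\zeta)$-split with $|\cE|\ge\alpha n$ and $\zeta\le1$. We shall find $b_N$, $r_N$ and $\zeta_N$ such that the conclusions hold whenever $\zeta\le\zeta_N$. This suffices, because Proposition~\ref{prop-split} then produces only finitely many values of $N$. Below, $C$ denotes a constant depending only on $\Lambda,M,\alpha$ and $N$.

Since $y^{(\lambda)}=\int_0^{\log y}e^{\lambda s}ds$, we have
\begin{equation}\label{env}
|\partial^kV_i(\lambda)/\partial\lambda^k|\le Z_i,\qquad k=0,1,2,\quad\lambda\in\cI .
\end{equation}
This justifies the differentiations under the expectation below. Condition 1 gives $\|\mu\|_2\le C$ and $\max_i|\mu_i|\le M\log(2n)$. Let $\nu_i$, $s_i^2$ and $k_i$ be the mean, variance and third central moment of $V_i(\lambda)$.

We use the Efron--Stein inequality (Boucheron et~al., 2013, Theorem 3.1). If $W$ is a square-integrable function of independent variables and $W^{(j)}$ is obtained by resampling the $j$th one, then
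\[
\var W\le\tfrac12\sum_jE(W-W^{(j)})^2=\sum_jE(W-W^{(j)})_+^2 .
\]
We also use two matrix facts. By the Cauchy--Schwarz inequality, the absolute row and column sums of an entrywise product of two or three matrices are at most the product of their norms. Also, the norm of a matrix is at most the largest of its absolute row and column sums.

\subsection*{Step 1: Localization by $\widetilde\lambda$}

We show that for each $r>0$ there is $\zeta(N,r)>0$ such that
\begin{equation}\label{pilot}
\Pr(|\widetilde\lambda-\lambda_0|<r)\to1\qquad\text{whenever }\zeta\le\zeta(N,r).
\end{equation}
Put $\rho=(J-A)\nu$, so that $\|\rho\|_2\le C$. For $i\in\cE$, the variables $(AV)_i$, $V_i$ and $g_i$ are independent, and $|g_i|\le e^{N^2}$. Hence $E(R_ig_i)=\rho_iEg_i$ and $E(V_iR_ig_i)=(s_i^2+\nu_i\rho_i)Eg_i$. By Lemma~\ref{lem-unif} below, $\sup_\cI|D-D_0|=o_p(1)$, where
\[
D_0(\lambda)=\sup_{\xi\in\Xi}\big\{|\ave(\rho\,Eg)|+|\cov(s^2+\nu\rho,Eg)|\big\}.
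\]
At $\lambda_0$, the vector $s^2$ is constant and $\|\rho\|_2\le\zeta\|\mu\|_2$. Therefore $D_0(\lambda_0)\le C\zeta$.

Now let $|\lambda-\lambda_0|\ge r$, and let $\varphi$ be the characteristic function of $F$. By Condition 1, the second and third derivatives of $\log\varphi$ are bounded on a neighborhood of 0 that depends only on $M$. Thus there is $t_0=t_0(N,M)\in(0,1]$ such that, for $|t|\le t_0$, the function
\[
\chi_t(u)=u^{-2}\log\varphi(tu)=t^2\int_0^1(1-s)(\log\varphi)''(stu)\,ds
\]
belongs to $\cC$. For $\xi=(\lambda_0,t,\chi_t)$ we have $Eg_i=e^{\ii t(B\mu)_i}$, and so
\[
\|J(Eg-e^{\ii t\mu})\|_4\le\{2\|(J-B)\mu\|_2\}^{1/2}\le C\zeta^{1/2}.
\]
Also $\|s^2+\nu\rho\|_{4/3}\le C$. H\"older's inequality and Lemma~\ref{lem-ident} give $D_0(\lambda)\ge c-C\zeta^{1/2}$, where $c>0$ does not depend on $\zeta$. This proves \eqref{pilot}.

\begin{lemma}\label{lem-unif}
Each of $\ave(g)$, $\ave(Rg)$, $\ave(VRg)$ and $\ave(VR)$ differs from its mean by $o_p(1)$, uniformly in $(\lambda,\xi)\in\cI\times\Xi$.
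\end{lemma}

\begin{proof}
The last average is the third with $t=0$ and $\chi=0$. Fix $(\lambda,\xi)$, and put $x=V(\lambda)$ and $y=V(\lambda')$. Each of the other averages is $W(x,y)/|\cE|$, where $W=\sum_{i\in\cE}u_i$ and $u_i=a_i(x)g_i(y)$. Here $a_i(x)$ is $1$, $\{(J-A)x\}_i$ or $x_i\{(J-A)x\}_i$. Set $u_i=0$ outside $\cE$.

Let $x^j,y^j$ result from resampling $Y_j$. Exchanging $Y_j$ with its copy shows that $W(x^j,y^j)-W(x,y^j)$ has the law of $W(x,y)-W(x^j,y)$. In the Efron--Stein inequality we may therefore change $x$ and $y$ separately. Let $Z_*\ge1$ be the maximum of all the $Z_j$ and their copies. Then $|u|^2\le CnZ_*^4$.

Changing $y_j$ by $\Delta_j$ changes $W$ by $\ii t\Delta_j(B^Tu)_j$, up to an error of at most $\Delta_j^2\sum_i|u_i|B_{ij}^2$. Since $|\Delta_j|\le2Z_*$ and $\|B\circ B\|\le N^2$, the squares of these changes sum to at most $CnZ_*^8$.

As a function of $x$, $W$ is a constant, a linear form whose coefficient vector has length at most $C\sqrt n$, or a quadratic form whose matrix has norm at most $C$. The squared changes in $x$ therefore sum to at most $CnZ_*^4$. As $EZ_*^8\le(2nM)^{1/2}$, each average has variance at most $Cn^{-1/2}$.

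It remains to obtain uniformity. With the supremum distance on $\cC$, the space $\cI\times\Xi$ is compact and does not depend on $n$. At two of its points within distance $e\le1$, \eqref{env} shows that the vectors $V$, $R$ and $g$ differ by at most $Ce\|Z\|_2$ in $\|\cdot\|_2$. As $g$ is bounded, its two values differ by at most $C(e\|Z\|_2)^{1/2}$ in $\|\cdot\|_4$. By H\"older's inequality, the averages differ by at most $Ce^{1/2}\|Z\|_4^3$. Since $E\|Z\|_4^3\le C$, a finite net completes the proof.
\end{proof}

\begin{lemma}\label{lem-ident}
For $r,t_0,b>0$ there is $c>0$, depending also on $\Lambda,M,\alpha$, with the following property. Under Conditions 1--3, if $|\cE|\ge\alpha n$, $\lambda\in\cI$ and $|\lambda-\lambda_0|\ge r$, then every $\rho\in\RR^n$ with $\|\rho\|_2\le b$ satisfies
\[
\sup_{|t|\le t_0}\big\{|\ave(\rho e^{\ii t\mu})|+|\cov(s^2+\nu\rho,e^{\ii t\mu})|\big\}\ge c .
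\]
\end{lemma}

\begin{proof}
Suppose that the supremum tends to 0 along some sequence. Draw an index uniformly from $\cE$, and in this proof let $(\mu,\rho)$ denote the corresponding coordinates. Independently, draw $\eps$ and $\eps'$ from $F$. Let $Y,Y'$ be the resulting responses and $V,V'$ their transforms with power $\lambda$. The variable
\[
W=(V-V')^2/2+V\rho
\]
has conditional mean $s^2+\nu\rho$ given the index, and it is bounded in $L_{3/2}$.

The vectors $(\mu,\rho,\eps,\eps',\log Y,\log Y')$ are tight. Pass to a subsequence on which they converge in law and $\lambda,\lambda_0$ converge, and keep the same notation for the limits. The independence and the model equations are preserved, and $\lambda\ne\lambda_0$. We have $Ee^{|\mu|/M}\le2/\alpha$. By uniform integrability, $\mu$ and $\eps$ have variance at least $1/M$, and
\[
E(\rho e^{\ii t\mu})=0,\qquad E\{(W-EW)e^{\ii t\mu}\}=0,\qquad|t|\le t_0 .
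\]
By H\"older's inequality, both expectations extend analytically to a strip around the real axis. Hence they vanish for all real $t$. It follows that $E(\rho\mid\mu)=0$ and that $E(W\mid\mu)$ is constant.

Write $V=m(\mu+\eps)$, where $m(y^{(\lambda_0)})=y^{(\lambda)}$. Since $\eps$ is independent of $(\mu,\rho)$, we have $E(V\rho\mid\mu)=E(V\mid\mu)E(\rho\mid\mu)=0$. Thus
\[
u\mapsto E\{m(u+\eps)-m(u+\eps')\}^2
\]
equals a finite constant almost everywhere under the law of $\mu$. However, $m'(y^{(\lambda_0)})=y^{\lambda-\lambda_0}$ is positive and strictly monotone on the domain of $m$, which is an interval. So $|m(u+\eps)-m(u+\eps')|$ is strictly monotone in $u$, in a fixed direction, whenever $\eps\ne\eps'$. As $\mu$ and $\eps$ are nondegenerate, this is a contradiction.
\end{proof}

\subsection*{Step 2: Root-$n$ consistency of $\widehat\lambda$}

We first record the algebra of $T$ and $S$. We have $\frac12\partial^2T(x)/\partial x_j^2=(Kx)_j$, where
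\[
K=(P\circ Q)^T\Gamma+(P\circ\Gamma)^TQ+(Q\circ\Gamma)^TP .
\]
Thus $\ell(x)=\sum_j(Kx)_j$ and $K\mu=(P\circ Q)^T\mu$. The coefficient of $x_j^3$ in $T$ is
\[
t_j=K_{jj}/3=P_{jj}Q_{jj}-\omega\sum_iP_{ij}Q_{ij}^2 .
\]
Let $\pi_j$ be the coefficient of $x_j^2$ in $S$. By construction, $\sum_jt_j=0$ and $\sum_j\pi_j=1$.

The triangular forms of $A$ and $B$ imply
\[
(J-A)\circ(J-B)=(J-A)\circ(J-B)\circ(J-B)=J .
\]
Since $P$ and $Q$ are within $\zeta$ of $J-A$ and $J-B$ in norm, the absolute row and column sums of $P\circ Q-J$ and $P\circ Q\circ Q-J$ are at most $C\zeta$. For small $\zeta$, the denominators in \eqref{def-PQ} and \eqref{def-TS} therefore exceed $\alpha n/2$. We then have $|\omega-1|\le C\zeta$, $\|\Gamma\|+\|K\|\le C$, and
\begin{equation}\label{small}
|t_j|\le C\zeta,\qquad\big|\pi_j-J_{jj}/|\cE|\big|\le C\zeta/n,\qquad\|K\mu-J\mu\|_2\le C\zeta .
\end{equation}

\medskip\noindent\emph{The population slope.} Expanding $T$ and $S$ around $\nu$ gives
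\[
n\psi(\lambda)=T(\nu)-S(\nu)\ell(\nu)+\sum_j(s_j^2-\pi^Ts^2)(K\nu)_j+\sum_jt_jk_j .
\]
Both $T$ and $S$ vanish at $\mu$, together with their gradients. At $\lambda_0$, the numbers $s_j^2$ and $k_j$ do not depend on $j$. Hence $\psi(\lambda_0)=0$.

Let $\dot V$ be the derivative of $V$ at $\lambda_0$, and put $c_j=E(\eps_j\dot V_j)$. The derivative of $s_j^2$ is $2c_j$. Both $c_j$ and the derivative of $k_j$ are bounded in absolute value by $C(EZ_j^2)^{1/2}$. By \eqref{small},
\begin{equation}\label{slope0}
\big|\psi'(\lambda_0)-2n^{-1}|\cE|\cov(c,\mu)\big|\le C\zeta .
\end{equation}

We have $\dot V_j=v(U_j)$ for a function $v$ with $v'(y^{(\lambda_0)})=\log y$, so that $v''(u)=(1+\lambda_0u)^{-1}>0$. Independently, draw $u,u'$ uniformly from the means indexed by $\cE$, and $e,e'$ from $F$. Let $Y_*$ be the sum of the four values of $1+\lambda_0x$ at $x=u+e,\ u+e',\ u'+e,\ u'+e'$. Then
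\begin{align*}
4\cov(c,\mu)&=E\big[(u-u')(e-e')\{v(u+e)-v(u+e')-v(u'+e)+v(u'+e')\}\big]\\
&\ge E\big\{(u-u')^2(e-e')^2/Y_*\big\}\ \ge\ \big(E|u-u'|\,E|e-e'|\big)^2/EY_* .
\end{align*}
By Conditions 1 and 3, $u-u'$ and $e-e'$ have variances bounded below and fourth moments bounded above. Their first absolute moments are therefore bounded below, while $EY_*$ is bounded above. Together with \eqref{slope0}, this gives $c_0=c_0(\Lambda,M,\alpha)>0$ and $\zeta_N'>0$ such that
\begin{equation}\label{slope}
\psi'(\lambda_0)\ge c_0\qquad\text{whenever }\zeta\le\zeta_N' .
\end{equation}
We take $\zeta_N'$ small enough for \eqref{small}, and assume $\zeta\le\zeta_N'$ from now on.

\medskip\noindent\emph{The value and the slope of $\Psi$ at $\lambda_0$.} Since $P\mu=Q\mu=0$ and $\Gamma\mu=J\mu$,
\[
n\Psi(\lambda_0)=f(\eps)-\{S(\eps)-\sigma^2\}\ell(\eps).
\]
The quadratic form in \eqref{def-f} has trace zero by the choice of $\bar\mu$, and $ET(\eps)=E\eps_1^3\sum_jt_j=0$. Thus $Ef(\eps)=0$. Since $|\bar\mu|\le C$, Lemma~\ref{lem-poly} below gives $\var f(\eps)\le Cn$, $\var S(\eps)\le C/n$ and $\var\ell(\eps)\le Cn$. Therefore $\tau_n\le C$ and
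\begin{equation}\label{value}
\sqrt n\,\Psi(\lambda_0)=n^{-1/2}f(\eps)+o_p(1)=O_p(1).
\end{equation}

Next,
\[
\Psi'(\lambda_0)=n^{-1}\nabla T(U)^T\dot V-\{\nabla S(U)^T\dot V\}\,n^{-1}\ell(U)-S(U)\,n^{-1}\ell(\dot V).
\]
Replacing each of the five random factors by its mean gives $\psi'(\lambda_0)$, and the last four means are bounded.

To bound the variances, split $U$ and $\dot V$ into their means and centered parts and apply Lemma~\ref{lem-poly}. The centered coordinates of $\dot V$ have $L_6$ norm at most $Cn^{1/16}$, and $|E\dot V|^2\le Cn$. Of the vectors $PU$, $QU$ and $\Gamma U$, only the last has a nonzero mean, and its mean has coordinates $O(\log n)$. So every deterministic weight vector that arises has squared length $O(n\log^2n)$. Each of the five factors thus has variance $O(n^{-7/8}\log^2n)$, and
\begin{equation}\label{deriv}
\Psi'(\lambda_0)=\psi'(\lambda_0)+o_p(1).
\end{equation}

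\medskip\noindent\emph{Admissibility.} The function $W(\eps)=\|P\eps\|_8+\|Q\eps\|_8$ has mean at most $C$, because $E(P\eps)_i^8$ and $E(Q\eps)_i^8$ are bounded. It is convex and $Cn^{-1/8}$-Lipschitz. If $w$ is a subgradient at $\eps$, then $W-W^{(j)}\le w_j(\eps_j-\eps_j')$. The Efron--Stein inequality gives
\[
\var W\le Cn^{-1/4}E\max_j(\eps_j-\eps_j')^2\to0 .
\]
Also $\var(\|Z\|_8^8)\le M/n$. We may therefore fix $b_N$ so that the event
\[
\Omega=\{W(\eps)\le b_N-1,\ \|Z\|_8\le C\}
\]
has probability tending to one.

Write $h=\lambda-\lambda_0$ and $\Delta=V(\lambda)-U$. On $\Omega$, \eqref{env} gives
\[
\|\Delta\|_2\le C|h|,\qquad\|\Delta-h\dot V\|_2\le Ch^2 .
\]
Since $\|x\|_8\le n^{3/8}\|x\|_2$, all $\lambda$ with $|h|\le n^{-2/5}$ are admissible on $\Omega$ when $n$ is large.

\medskip\noindent\emph{The remainder.} Work on $\Omega$, and let $\lambda$ be admissible with $|h|\le1$. For $G\in\{P,Q,\Gamma\}$, both $\|GU\|_8$ and $\|G\Delta\|_8$ are at most $C$. By interpolation,
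\[
\|G\Delta\|_3\le\|G\Delta\|_2^{5/9}\|G\Delta\|_8^{4/9}\le C|h|^{5/9}.
\]
In the expansion of $n^{-1}T(U+\Delta)$, the terms with two or three factors of $\Delta$ are therefore at most $C|h|^{10/9}$. In the terms with one such factor, replacing $\Delta$ by $h\dot V$ costs at most $Ch^2$, by H\"older's inequality with exponents $2,4,4$. The forms $S$ and $n^{-1}\ell$ are bounded with respect to $\|\cdot\|_2$, so their product has remainder at most $Ch^2$. Hence, for a constant $C_1=C_1(\Lambda,M,\alpha,N)$,
\begin{equation}\label{expand}
|\Psi(\lambda)-\Psi(\lambda_0)-h\Psi'(\lambda_0)|\le C_1|h|^{10/9}.
\end{equation}

\medskip\noindent\emph{Conclusion.} Choose $r_N\le1/2$ with $C_1(2r_N)^{1/9}\le c_0/4$. Then set
\[
\zeta_N=\min\{1,\ \zeta_N',\ \zeta(N,r_N/2)\}.
\]
By \eqref{pilot} and \eqref{slope}--\eqref{expand}, with probability tending to one we have $|\widetilde\lambda-\lambda_0|<r_N/2$, and $\Psi$ changes sign on $[\lambda_0-n^{-2/5},\lambda_0+n^{-2/5}]$. On this event $\widehat\lambda$ is an admissible root within $2r_N$ of $\lambda_0$. Once $\Psi'(\lambda_0)\ge c_0/2$, \eqref{expand} gives
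\[
|\widehat\lambda-\lambda_0|\le4|\Psi(\lambda_0)|/c_0=O_p(n^{-1/2}).
\]
Using \eqref{expand} again, we obtain
\begin{equation}\label{linear}
\sqrt n(\widehat\lambda-\lambda_0)=-\frac{f(\eps)}{\sqrt n\,\psi'(\lambda_0)}+o_p(1).
\end{equation}

\begin{lemma}\label{lem-poly}
Let $G_1,G_2,G_3$ be $n\times n$ matrices of norm at most 1. Let $(x_j,y_j,z_j)$, $j\le n$, be independent centered triples whose coordinates have $L_6$ norm at most 1. For a fixed vector $u$ and an absolute constant $C$,
\[
\var(u^TG_1x)\le|u|^2,\qquad\var\sum_iu_i(G_1x)_i(G_2y)_i\le C|u|^2,
\]
\[
\var\sum_i(G_1x)_i(G_2y)_i(G_3z)_i\le Cn .
\]
If the last sum is written as $\sum t_{jkl}x_jy_kz_l$, then the sum of $t_{jkl}^2$ over any two indices is at most 1.
\end{lemma}

\begin{proof}
Consider a sum, over tuples of at most three distinct indices, of coefficients times products of centered functions of the individual triples. Suppose these functions have bounded variances. Terms with different index sets are orthogonal, so the variance is at most $C$ times the sum of the squared coefficients.

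The first claim is immediate. The second follows after centering the diagonal terms, since $G_1^T\diag(u)G_2$ has Frobenius norm at most $|u|$. For fixed $j$, the matrix $(t_{jkl})_{k,l}$ has the same form, with $u$ the $j$th column of $G_1$. This proves the last claim, and so $\sum t_{jkl}^2\le n$.

For the cubic sum, separate the terms according to which indices coincide, and center products such as $x_jy_j$. The only new random terms are linear. For the pattern $j=k\ne l$, the coefficient of $z_l$ is
\[
(G_3^Tw)_l-t_{lll}E(x_ly_l),\qquad w_i=\sum_j(G_1)_{ij}(G_2)_{ij}E(x_jy_j)\in[-1,1].
\]
The squares of these coefficients sum to at most $4n$. The other two patterns are handled in the same way.
\end{proof}

\subsection*{Step 3: Asymptotic normality of $\widehat\lambda$}

By \eqref{linear}, it suffices to show that $n^{-1/2}f(\eps)\rightsquigarrow N(0,v_0)$ along subsequences on which $n^{-1}\var f(\eps)\to v_0$. This is clear if $v_0=0$, so let $v_0>0$.

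Let $q=P^T\diag(\mu-\bar\mu)Q$, so that $\|q\|=O(\log n)$ and $\tr q=0$. For vectors $w_j=(x_j,y_j,z_j)$, define
\begin{align*}
\Phi(w)={}&\sum_{j\ne k}q_{jk}x_jx_k+\sum_jq_{jj}y_j+\sum_{j,k,l\ \mathrm{distinct}}t_{jkl}x_jx_kx_l\\
&+\sum_{j\ne l}K_{jl}y_jx_l+\sum_jt_j(z_j-3\sigma^2x_j),
\end{align*}
where $t_{jkl}=\sum_iP_{ij}Q_{ik}\Gamma_{il}$. We have the identity
\begin{equation}\label{Tsplit}
T(x)=\sum_{j,k,l\ \mathrm{distinct}}t_{jkl}x_jx_kx_l+\sum_{j\ne l}K_{jl}x_j^2x_l+\sum_jt_jx_j^3 .
\end{equation}
Since $\tr q=\sum_jt_j=0$, it follows that $f(\eps)=\Phi(w)$ for $w_j=(\eps_j,\ \eps_j^2-\sigma^2,\ \eps_j^3-E\eps_j^3)$.

We replace the $w_j$, one at a time, by independent centered normal vectors with the same covariance, as in Rotar (1979). Because $\Phi$ is affine in each $w_j$, its mean and variance do not change.

The coordinates of $\partial\Phi/\partial w_j$ are multi-affine polynomials of degree at most two in the other vectors. By Lemma~\ref{lem-poly} and the bounds on $\|q\|$ and $\|K\|$, their squared coefficients sum to $O(\log^2n)$. Two applications of the Burkholder and Minkowski inequalities show that their $L_3$ norms are $O(\log n)$ at every stage of the replacement. For a test function of $n^{-1/2}\Phi$ with three bounded derivatives, Taylor's formula bounds the total change in expectation by $O(n^{-1/2}\log^3n)$.

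We may thus assume that the $w_j$ are normal. We use Theorem 2.2 of Chatterjee (2009). It states that if $W$ is a $C^2$ function of a standard normal vector with $EW^4<\infty$, then the total variation distance from $W$ to the normal law with the same mean and variance is at most
\[
2\sqrt5\,(E|\nabla W|^4)^{1/4}(E\|\nabla^2W\|^4)^{1/4}/\var W .
\]

Write $w$ as a bounded linear image of a standard normal vector $\eta$. By \eqref{Tsplit}, $\Phi$ is the sum of
\begin{itemize}
\item a linear form whose coefficient vector has length $O(\sqrt n\log n)$;
\item a quadratic form whose matrix has norm $O(\log n)$;
\item three cubic forms $\sum_i(G_1\eta)_i(G_2\eta)_i(G_3\eta)_i$ whose matrices have bounded norm.
\end{itemize}
The Hessian of such a cubic form is a sum of six matrices like $G_1^T\diag(G_3\eta)G_2$, and every fixed $L_k$ norm of $\max_i|(G_3\eta)_i|$ is $O(\sqrt{\log n})$. Therefore $\|\nabla^2\Phi\|$ and $|\nabla\Phi|$ have $L_4$ norms $O(\log n)$ and $O(\sqrt n\log n)$, respectively. For $W=n^{-1/2}\Phi$, Chatterjee's bound is $O(n^{-1/2}\log^2n)$. This completes the proof of Theorem~\ref{thm-upper}. \qed

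\medskip
For Corollary~\ref{cor}, \eqref{env} gives $|\widehat\mu-HU|\le|\widehat\lambda-\lambda_0|\,|Z|=O_p(1)$. The second claim follows because $|HU-\mu|^2=\eps^TH\eps$ has mean $\sigma^2d$ and variance $O(d)$.

\section*{Appendix C: Proof of Proposition \ref{prop-split}}

The proof combines three known devices. The first is the determinant identity for recursive least squares (see Lai and Wei, 1982). The second is a pigeonhole argument over widely separated scales, as in regularity lemmas (see Tao, 2007). The third is the following case of Theorem 3.1 of Batson et~al.\ (2012), applied on the span of the vectors.

\begin{lemma}\label{lem-bss}
For any finite family of vectors $y_i\in\RR^q$, there are weights $w_i\ge0$, at most $4q$ of them nonzero, such that
\[
\sum_iy_iy_i^T\preceq\sum_iw_iy_iy_i^T\preceq9\sum_iy_iy_i^T
\]
in the positive semidefinite order.
\end{lemma}

The notation of this appendix is local. Let $X$ be an $n\times d$ matrix whose orthonormal columns span the subspace, with rows $x_i^T$. For an index set $S$, write $G_S=\sum_{i\in S}x_ix_i^T$ and $|u|_S=(u^TG_Su)^{1/2}\le|u|$.

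Put $a=\delta/31$, $k_0=\lceil1/a\rceil$, $m=\lceil k_0/a\rceil$ and $\eta_0=1$. For $l=1,\ldots,m$, set $N_l=\lceil(48k_0m/\eta_{l-1})^{1/2}\rceil$. Then choose $\eta_l\in(0,\eta_{l-1})$ so small that, with $\theta_l=2k_0\eta_l^a/a$,
\begin{equation}\label{scales}
\frac{\log(1+1/\eta_l)}{(1-a)\log(1/\eta_l)}\le1+2a,\qquad(48k_0m\theta_l)^{1/2}\le\zeta_{N_l}.
\end{equation}
We take $N_0=\max_{1\le l\le m}N_l$ and $n_0=\lceil8k_0/a\rceil$.

\subsection*{Step 1: Choice of the blocks and the scale}

Let $t_1,\ldots,t_n$ be independent and uniform on $[0,1)$. For $k\le k_0$, block $k$ is the set $\{i:\lfloor k_0t_i\rfloor=k-1\}$. Let $G_k^-$ and $G_k^+$ be the sums of $x_ix_i^T$ over the earlier and the later blocks. Call an index $i$ in block $k$ \emph{bad at scale $l$} if, for at least one sign,
\[
x_i^T(G_k^\pm+\eta_lI)^{-1}x_i>\eta_l^{a-1}.
\]

Fix $l$, write $\eta=\eta_l$, and define
\[
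v_i(t)=x_i^T\Big(\eta I+\sum_{j\ne i:\,t_j<t}x_jx_j^T\Big)^{-1}x_i .
\]
Adding the rows in the order of the $t_i$ and taking determinants gives
\[
\prod_i\{1+v_i(t_i)\}=(1+1/\eta)^d .
\]
By \eqref{scales}, at most $(1+2a)d$ indices have $v_i(t_i)>\eta^{a-1}$.

The function $v_i$ is nonincreasing and does not depend on $t_i$. Rounding $t_i$ down to a multiple of $1/k_0$ therefore raises the probability of this inequality by at most $1/k_0\le a$. After rounding, it is the inequality that defines a bad index with the minus sign. By symmetry, the expected number of bad indices is at most $2d+6an$ at each scale.

Let $e_k^\pm$ be the number of eigenvalues of $G_k^\pm$ in $(\eta_l,\eta_{l-1}]$. These intervals are disjoint, so the average of $\sum_k(e_k^-+e_k^+)$ over $l$ is at most $2k_0d/m\le2an$. We can therefore fix the blocks and the scale $l$ so that
\begin{equation}\label{count}
\#\{\text{bad indices}\}+4\sum_k(e_k^-+e_k^+)\le2d+14an .
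\end{equation}

\subsection*{Step 2: Control of the weakly observed directions}

Let $S$ be any set of indices in block $k$ that are not bad. Fix a sign, and write $G=G_k^\pm$ and $e=e_k^\pm$. We show that there is $R\subset S$ with $|R|\le4(e+2an/k_0+1)$ such that
\begin{equation}\label{loewner}
|u|_S^2\le\frac{48m}{\eta_{l-1}}\big(u^TGu+|u|_R^2\big)+48m\theta_l|u|^2,\qquad u\in\RR^d .
\end{equation}

Let $\cV_1$ be spanned by the eigenvectors of $G$ with eigenvalue above $\eta_{l-1}$. Let $\Pi$ project onto those with eigenvalue at most $\eta_l$. For $i\in S$,
\[
|\Pi x_i|^2\le2\eta_l\,x_i^T(G+\eta_lI)^{-1}x_i\le2\eta_l^a .
\]
Hence $\Pi G_S\Pi$ has trace at most $2n\eta_l^a$, and at most $an/k_0$ of its eigenvalues exceed $\theta_l$. Let $\cV_3$ be spanned by its remaining eigenvectors in the range of $\Pi$. The orthogonal complement $\cV_2$ of $\cV_1\oplus\cV_3$ has dimension at most $e+an/k_0$.

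Divide $S$ into at most $an/k_0+1$ groups of size at most $m$. For $i\in S$, let $y_i$ consist of the projection of $x_i$ onto $\cV_2$, followed by the unit vector that indicates the group of $i$. Apply Lemma~\ref{lem-bss}, and let $R$ be the support of the weights. Its size is as claimed. The upper inequality, applied to the group coordinates, gives $w_i\le9m$. The lower inequality then gives $|u_2|_S\le3\sqrt m\,|u_2|_R$ for $u_2\in\cV_2$.

Now write $u=u_1+u_2+u_3$ with $u_j\in\cV_j$. We have
\[
b:=|u_1+u_3|_S\le(u^TGu/\eta_{l-1})^{1/2}+\theta_l^{1/2}|u| .
\]
Since $R\subset S$,
\[
|u|_S\le b+3\sqrt m\,(|u|_R+b)\le4\sqrt m\,(b+|u|_R).
\]
Squaring, and using $\eta_{l-1}\le1$, proves \eqref{loewner}.

\subsection*{Step 3: Construction of the split}

Let $S_k$ be the set of indices in block $k$ that are not bad. Apply Step 2 to $S_k$ with the minus sign to get $R_k^-$. Then apply it to $S_k\setminus R_k^-$ with the plus sign to get $R_k^+$. Put $\cE_k=S_k\setminus(R_k^-\cup R_k^+)$ and $\cE=\bigcup_k\cE_k$. By \eqref{count},
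\[
|\cE|\ge n-2d-30an-8k_0\ge n-2d-\delta n .
\]
Order the observations by block, with $R_k^-$ first and $R_k^+$ last within block $k$.

Let $D_k$ be the union of $R_k^-$ and the earlier blocks. All its indices precede those of $\cE_k$. Denote submatrices of rows of $X$ by subscripts. By \eqref{loewner}, the linear map
\[
\Big((48m/\eta_{l-1})^{1/2}X_{D_k}u,\ (48m\theta_l)^{1/2}u\Big)\mapsto X_{\cE_k}u
\]
is a contraction. Extending it by zero on the orthogonal complement of its domain gives
\[
X_{\cE_k}=A_kX_{D_k}+W_k,\qquad\|A_k\|^2\le48m/\eta_{l-1},\quad\|W_k\|^2\le48m\theta_l .
\]
Place the $A_k$ in the corresponding rows and columns of an $n\times n$ matrix $A$. It is strictly lower triangular, and $\|A\|^2\le\sum_k\|A_k\|^2\le N_l^2$. By \eqref{scales},
\[
\|(J-A)H\|=\|(J-A)X\|\le(48k_0m\theta_l)^{1/2}\le\zeta_{N_l}.
\]
The matrix $B$ is built in the same way from $R_k^+$ and the later blocks. \qed

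\section*{Appendix D: Proof of Theorem \ref{thm-lower}}

Let $h=c_1n^{-1/4}$, where $c_1>0$ is a small constant. Let $\phi$ be the standard normal density and $H_3(u)=u^3-3u$. We compare two models, each with i.i.d.\ random group effects.

In Model 0, the power is 0, and the effects and the errors are standard normal. In Model 1, the power is $h$, and the effects and the errors have densities on $[-\log n,\log n]$ proportional to
\begin{equation}\label{alt}
\phi(u)\big[1+h\{u+\tfrac56H_3(u)\}\big]\qquad\text{and}\qquad\phi(u)\big\{1+\tfrac76hH_3(u)\big\},
\end{equation}
respectively. For large $n$, these densities are positive and at most $2\phi$ on that interval, and $h|\mu_i+\eps_i|\le1/2$. The responses are thus well defined. The error density has mean $o(1)$; we move this mean into the effects, which leaves the law of the data unchanged.

\subsection*{Step 1: The two models are close}

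Consider $(Y_1^{(h)},Y_2^{(h)})$ in a group of size two. Let $p_h$ be its density under Model 0 and $q_h$ its density under Model 1. Let $p_0$ be the centered bivariate normal density with variances 2 and covariance 1. Put $\mathcal B=[-2\log n,2\log n]^2$. The density $q_h$ vanishes outside $\mathcal B$, and $p_h$ has mass $o(1/n)$ there.

Under Model 0,
\[
p_h(v)=\frac{p_0\{h^{-1}\log(1+hv_1),\ h^{-1}\log(1+hv_2)\}}{(1+hv_1)(1+hv_2)} .
\]
Since $h\log^3n\to0$, a Taylor expansion gives, uniformly on $\mathcal B$,
\begin{equation}\label{ph}
p_h=p_0\big[1+hg+O\{h^2(1+|v|^6)\}\big],\qquad p_0g=-\frac12\sum_{j=1}^2\frac{\partial(v_j^2p_0)}{\partial v_j}.
\end{equation}

Let $\widetilde q_h$ be computed like $q_h$, but from the signed functions \eqref{alt} on the whole line. The normal tails give $\int|q_h-\widetilde q_h|=o(1/n)$. Under a joint normal law, conditional expectations of polynomials are polynomials. Hence
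\[
\widetilde q_h=p_0(1+hg_1+h^2g_2+h^3g_3)
\]
for fixed polynomials $g_1,g_2,g_3$.

We claim that $g_1=g$. Integrate against $e^{sv_1+tv_2}$ and divide by the moment generating function of $p_0$. For $p_0g$, integration by parts gives
\[
\tfrac12s\{2+(2s+t)^2\}+\tfrac12t\{2+(s+2t)^2\}.
\]
For $p_0g_1$, the identity $\int e^{su}H_3(u)\phi(u)\,du=s^3e^{s^2/2}$ gives
\[
(s+t)+\tfrac56(s+t)^3+\tfrac76(s^3+t^3).
\]
Both expressions equal $s+t+2(s^3+t^3)+\frac52(s^2t+st^2)$, which proves the claim.

For large $n$ we have $\widetilde q_h\ge p_0/2$ on $\mathcal B$. The terms of order $h$ cancel, so \eqref{ph} yields
\[
\int(\sqrt{p_h}-\sqrt{q_h})^2\le\int_{\mathcal B^c}p_h+2\int|q_h-\widetilde q_h|+4\int_{\mathcal B}\frac{(p_h-\widetilde q_h)^2}{p_0}\le Ch^4+o(1/n),
\]
where $C$ is an absolute constant. The same bound holds for a group of size one, whose law is a marginal of the law for a pair.

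The groups are independent, and there are at most $n$ of them. The squared Hellinger distance between the two laws of the full sample is thus at most $Cc_1^4+o(1)$. For small $c_1$ and large $n$, their total variation distance is at most $1/4$.

\subsection*{Step 2: The conditions hold under both models}

The errors satisfy Condition 1 for large $M$. Under either model, $|\log Y_i|\le2|\mu_i+\eps_i|$. Given the effects, we therefore have $EZ_i^{16}\le Ce^{C|\mu_i|}$, where $C$ depends on $\Lambda$. The average $n^{-1}\sum_ie^{C|\mu_i|}$ has bounded mean and variance $O(1/n)$. So Conditions 1 and 2 hold with probability tending to one when $M$ is large.

The density of the effects is at most 1. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability tending to one every interval of length $\alpha/5$ contains at most $\alpha d/4$ effects. It then contains at most $\alpha n/2$ of the means. Among any $\alpha n$ or more means, at least $\alpha n/2$ lie at distance $\alpha/10$ or more from any given point. Thus Condition 3 holds when $M\ge200/\alpha^3$.

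For any estimator $\bar\lambda$, Step 1 gives
\[
\Pr\nolimits_0(|\bar\lambda|\ge h/2)+\Pr\nolimits_1(|\bar\lambda-h|\ge h/2)\ge3/4 .
\]
One of the two terms is at least $3/8$. It is an average over the effects, and the effects that violate the conditions contribute $o(1)$. The theorem follows with $c=c_1/2$. \qed

\medskip
The same calculation shows that the rate in Theorem~\ref{thm-upper} cannot be improved when $M$ is large. Take any design that admits the means $\mu_i=i/n$. Compare the power 0, with standard normal errors, to the power $h=c_1n^{-1/2}$, with these errors truncated at $\pm\log n$. The one-dimensional version of \eqref{ph} bounds the squared Hellinger distance per observation by $Ch^2+o(1/n)$. The two-point argument above then gives a lower bound of order $n^{-1/2}$.

\vspace{2em}
\centerline{\sc References}
\begin{description}

\item Abrevaya, J. (1999). Leapfrog estimation of a fixed-effects model with unknown transformation of the dependent variable. {\it Journal of Econometrics}, 93, 203--228.

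\item Anscombe, F. J. (1961). Examination of residuals. {\it Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, 1, 1--36.

\item Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. {\it SIAM Journal on Computing}, 41, 1704--1721.

\item Bickel, P. J. (1978). Using residuals robustly I: Tests for heteroscedasticity, nonlinearity. {\it The Annals of Statistics}, 6, 266--291.

\item Bickel, P. J. and Doksum, K. A. (1981). An analysis of transformations revisited. {\it Journal of the American Statistical Association}, 76, 296--311.

\item Boucheron, S., Lugosi, G., and Massart, P. (2013). {\it Concentration Inequalities}. Oxford: Oxford University Press.

\item Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. {\it Journal of the Royal Statistical Society, Series B}, 26, 211--252.

\item Brown, R. L., Durbin, J., and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. {\it Journal of the Royal Statistical Society, Series B}, 37, 149--192.

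\item Cattaneo, M. D., Jansson, M., and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. {\it Journal of the American Statistical Association}, 113, 1350--1361.

\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. {\it Probability Theory and Related Fields}, 143, 1--40.

\item Foster, A. M., Tian, L., and Wei, L. J. (2001). Estimation for the Box--Cox transformation model without assuming parametric error distribution. {\it Journal of the American Statistical Association}, 96, 1097--1101.

\item Klaassen, S., Kueck, J., and Spindler, M. (2017). Transformation models in high-dimensions. arXiv:1712.07364.

\item Kline, P., Saggio, R., and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. {\it Econometrica}, 88, 1859--1898.

\item Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. {\it The Annals of Statistics}, 10, 154--166.

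\item Li, P., Yu, T., Chen, B., and Qin, J. (2021). Maximum profile binomial likelihood estimation for the semiparametric Box--Cox power transformation model. arXiv:2105.08677.

\item Linton, O., Sperlich, S., and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. {\it The Annals of Statistics}, 36, 686--718.

\item Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. {\it Econometrica}, 58, 809--837.

\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. {\it Econometrica}, 16, 1--32.

\item Robinson, P. M. (1991). Best nonlinear three-stage least squares estimation of certain econometric models. {\it Econometrica}, 59, 755--786.

\item Rotar, V. I. (1979). Limit theorems for polylinear forms. {\it Journal of Multivariate Analysis}, 9, 511--530.

\item Rotnitzky, A., Cox, D. R., Bottai, M., and Robins, J. (2000). Likelihood-based inference with singular information matrix. {\it Bernoulli}, 6, 243--284.

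\item Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. {\it Statistics}, 21, 169--184.

\item Tao, T. (2007). Structure and randomness in combinatorics. {\it Proceedings of the 48th IEEE Symposium on Foundations of Computer Science}, 3--15.

\end{description}

\end{document}
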